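# Adversarial Linear CMDPs under Bandit Feedback: Optimal Rates for Regret, Interval Violation, and Hard Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear constrained Markov decision processes (CMDPs) with unknown transitions. An adaptive adversary picks the losses and constraints, and the agent observes only its trajectory together with the total loss and total cost. Existing $\widetilde O(\sqrt K)$ guarantees over $K$ episodes for adversarial linear CMDPs rely on full-information feedback. We give a polynomial-time bandit algorithm that, with high probability and without Slater's condition, has $\widetilde O(\sqrt K)$ regret and $\widetilde O(\sqrt{|I|})$ constraint violation on every interval $I$ of episodes.

We also determine the optimal hard violation, in which episodes cannot offset one another. Suppose that the constraints have total variation $\mathcal V$ and that the agent may inspect the full constraint function in $n\ge0$ episodes. The optimal rate is
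$$\widetilde\Theta\Big(\sqrt K+\min\{\bar K,\ \bar K^{2/3}\mathcal V^{1/3}\}\Big),\qquad \bar K=\frac K{n+1},$$
and the same algorithm attains it without knowing $\mathcal V$. In particular, about $\sqrt K$ inspections are necessary and sufficient for the full-information rate.

## 1 Introduction

In safe reinforcement learning, an agent minimizes a loss while keeping an expected cost below a threshold. CMDPs are the usual model for this problem (Altman, 1999). Linear CMDPs extend it to large state spaces by assuming that transitions, losses and costs are linear in known features (Ghosh, Zhou and Shroff, 2022).

When objectives and safety requirements change over time, it is natural to let an adversary choose them. Yu, Bae and Lee (2026) obtained $\widetilde O(K^{3/4})$ bounds for linear CMDPs with adversarial losses. Yu, Wei and Lee (2026) then reached $\widetilde O(\sqrt K)$ regret and hard violation with adversarial losses and constraints. Their agent is told, after each episode, the loss and cost of every state-action pair, visited or not. They leave efficient learning under bandit feedback as an open problem.

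Two recent results bear on this problem. Liu, Wei and Zhou (2026) gave a polynomial-time bandit algorithm for *unconstrained* linear MDPs, with $\widetilde O(\sqrt K)$ expected regret against an oblivious adversary. Aggarwal (2026) showed that, in online convex optimization, noisy constraint values rule out polynomially sublinear bounds on both regret and hard violation. We therefore ask which safety guarantees survive under bandit feedback, and how much more information restores the others.

**Main Contributions.** We answer both questions with one algorithm. Here $d$ is the feature dimension and $H$ the horizon.

- **Bandit feedback.** Algorithm 1 has $\widetilde O(d^4H^4\sqrt K)$ regret and violation with high probability against an adaptive adversary. It needs no Slater condition, and its running time is polynomial and independent of the number of states. This resolves the open problem above. Even without constraints, it improves on the $\widetilde O(d^5H^{9/2}\sqrt K)$ expected regret of Liu, Wei and Zhou (2026).
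- **Safety at every time scale.** The violation on every interval $I$ is $\widetilde O(d^4H^4\sqrt{|I|})$. A bound of order $\sqrt K$, even on hard violation, permits $\sqrt K$ consecutive episodes of constant violation. Ours permits a number that is only polylogarithmic in $K$.
- **The optimal hard violation.** We prove upper and lower bounds that match in $K$, $n$ and $\mathcal V$ up to logarithms. With no inspections, the rate is $\sqrt K$ for stochastic constraints and linear for arbitrary ones. With $\sqrt K$ inspections, it is $\sqrt K$ in both cases.

*Table 1. Dependence on the number of episodes for linear (C)MDPs with adversarial losses, omitting logarithms.*

| Algorithm | Constraints | Feedback | Regret | Violation on interval $I$ | Hard violation |
|---|---|---|---|---|---|
| Yu, Bae, Lee (2026) | Stochastic, Slater | Full for losses | $K^{3/4}$ | $K^{3/4}$ for $I=[K]$ | – |
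| Yu, Wei, Lee (2026) | Adversarial | Full | $\sqrt K$ | $\sqrt K$ | $\sqrt K$ |
| Liu, Wei, Zhou (2026) | None | Bandit | $\sqrt K$ | – | – |
| **Algorithm 1** | Adversarial | Bandit | $\sqrt K$ | $\sqrt{\lvert I\rvert}$ | $\sqrt K+K^{2/3}\mathcal V^{1/3}$ |
| **Algorithm 1** | Adversarial | Bandit, $\sqrt K$ inspections | $\sqrt K$ | $\sqrt{\lvert I\rvert}$ | $\sqrt K$ |

## 2 Problem Setting

**Notation.** Let $[m]=\{1,\dots,m\}$, $[x]_+=\max\{x,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. Put $D=dH$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^D$. For a confidence level $\delta\in(0,1)$, put $\iota=\log(4dHK/\delta)$. The notation $\widetilde O$ hides absolute constants and powers of $\iota$.

**Adversarial CMDPs.** There are finite state and action spaces $\mathcal S,\mathcal A$, an initial state $s_1$, a threshold $b\in[0,H]$, and unknown kernels $\mathbb P_h$. A *policy* is a Markov policy or a finite mixture of Markov policies, one of which is drawn at the start of the episode. Write $V^\pi_\ell=\mathbb E^\pi\sum_{h}\ell_h(s_h,a_h)$. Episode $k$ has three steps.

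1. The agent selects a policy $\pi^k$. The adversary, knowing the past and $\pi^k$, selects $f^k_h,g^k_h:\mathcal S\times\mathcal A\to[0,1]$.
2. The agent executes $\pi^k$. It observes the trajectory and two numbers $\tilde f_k,\tilde g_k\in[0,H]$. Given everything so far, their means are $\sum_hf_h^k(s^k_h,a^k_h)$ and $\sum_hg_h^k(s^k_h,a^k_h)$.
3. The agent may *inspect* the episode, which reveals the parameters of $g^k$. It may do so at most $n\le K$ times.

Pure bandit feedback is the case $n=0$. Exact observations are a special case of step 2. Stochastic constraints are the case in which $g^k$ does not depend on $k$.

We assume that on every run some Markov policy satisfies $V^\pi_{g^k}\le b$ for all $k$. Let $\pi^\star$ have the least total loss among these policies. This is the benchmark of Yu, Wei and Lee (2026); one that is feasible only on average cannot be matched (Mannor, Tsitsiklis and Yu, 2009). With $v_k=V^{\pi^k}_{g^k}-b$, define
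$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^{\pi^k}_{f^k}-V^{\pi^\star}_{f^k}\big),\qquad \mathrm{Violation}(I)=\sum_{k\in I}v_k,\qquad \mathrm{Violation_{Hard}}(K)=\sum_{k=1}^K[v_k]_+ .$$
The variation of the constraints is $\mathcal V=\sum_{k<K}\sum_h\|g_h^{k+1}-g_h^k\|_\infty$.

*Remark.* The value $v_k$ averages over all randomness in episode $k$, including the draw from the mixture. A mixture has the same state-action marginals as some randomized Markov policy, but we do not compute that policy.

**Linear CMDPs.** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$,
$$\mathbb P_h(s'|s,a)=\phi(s,a)^\top\mu_h(s'),\qquad f_h^k=\phi^\top\theta^k_{f,h},\qquad g_h^k=\phi^\top\theta^k_{g,h}.$$
The vectors $\theta^k_{f,h}$, $\theta^k_{g,h}$ and $\sum_{s'}|\mu_h(s')|$ have norm at most $\sqrt d$.

Stack the parameters into $\theta_f^k,\theta_g^k\in\sqrt D\,\mathbb B$, and let $x^\pi=(\mathbb E^\pi\phi(s_h,a_h))_{h\in[H]}\in\mathbb R^D$. Then $V^\pi_{f^k}=\langle\theta^k_f,x^\pi\rangle$ and $V^\pi_{g^k}=\langle\theta^k_g,x^\pi\rangle$. Let $\mathcal X$ be the unknown set of all $x^\pi$, and put $x_k=x^{\pi^k}$ and $u=x^{\pi^\star}$.

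## 3 Difficulty and Our Approach

A primal-dual method gives its primal learner the Lagrangian loss $\ell_k=\eta\theta_f^k+Y_k\theta_g^k$. The multiplier $Y_k$ depends on past observations. These losses are therefore adaptive and of varying scale even if the adversary is oblivious, so the guarantee of Liu, Wei and Zhou (2026) does not apply.

We keep their scheme of cutting down a polytope around $\mathcal X$, but use a different learner on it. Our learner regularizes by the volume of an inscribed ellipsoid. One geometric lemma shows that this regularizer is stable, grows linearly in the local norm, and gains a constant from each cut. Together with an increasing step size, this yields a high-probability guarantee of the form
$$\sum_k(\eta+Y_k)^2\le1\quad\Longrightarrow\quad\sum_k\langle\ell_k,x_k-u\rangle\le\Gamma=\widetilde O(D^4).$$

The second difficulty is reaction time. Yu, Wei and Lee (2026) use an exponential Lyapunov function with rate of order $K^{-1/2}$. Their multiplier needs about $\sqrt K$ unsafe episodes to grow by a constant factor. A faster rate would react sooner, but could make $\sum_kY_k^2$ too large.

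We use all rates at once and treat the multiplier as a bet on violation. Many small accounts place bets, and each pays a fee quadratic in the fraction it stakes. The fees keep $\sum_kY_k^2$ bounded. If $Z$ denotes the total winnings, the primal guarantee becomes
$$\eta\cdot\mathrm{Regret}+Z\le\Gamma.\tag{1}$$
Large winnings thus certify negative regret. When they occur we halve $\eta$ and restart, and the negative regret pays for the next phase. This happens only logarithmically often. Hence no account grows much, which bounds the violation on the episodes that it bets on.

## 4 Algorithm

### 4.1 Description of Algorithm 1

Let $C$ be a sufficiently large absolute constant; constants hidden in $O(\cdot)$ do not depend on it. Set
$$\zeta=K^{-1/2},\quad \beta=Cd\sqrt\iota,\quad N=CD\iota,\quad \bar\epsilon=C^2D^{5/2}\iota,\quad \alpha=(C^3D^3\iota^2)^{-1},\quad \Gamma=N/\alpha .$$

**Realizing a feature vector.** Let $\phi_h^k=\phi(s_h^k,a_h^k)$ and $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$. Define the uncertainty of a policy by $U_k(\pi)=\mathbb E^\pi\sum_h\|\phi(s_h,a_h)\|_{(\Lambda_h^k)^{-1}}$.

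**Lemma 1.** *There is a polynomial-time procedure* Realize *such that the following holds with probability at least $1-\delta/2$. In every episode $k$ and for every $y\in[-2,2]^D$, it returns either*

- *a half-space that contains $\mathcal X+\zeta\mathbb B$ but not $y$, or*
- *a policy $\pi$ and a number $e$ with $\|x^\pi-y\|\le e\le12\sqrt D\beta\,U_k(\pi)+4\zeta$.*

**Inscribed ellipsoids.** For a polytope $\mathcal P$ and $F\in\mathbb R^D$, consider the convex program
$$\mathrm{val}(\mathcal P,F)=\inf\big\{\langle F,z\rangle-\log\det S:\ S\succ0,\ z+S\mathbb B\subseteq\mathcal P\big\}.\tag{2}$$
The *gap* of a feasible pair is its objective minus $\mathrm{val}(\mathcal P,F)$. A *solution* is a feasible pair with gap at most $\varepsilon_0=1/(400K)$.

**Auditors and accounts.** An *auditor* outputs a flag $q_k\in\{0,1\}$ before episode $k$ is played. For each $t_0\in[K]$ we use the *interval auditor* $q_k=\mathbf 1\{k\ge t_0\}$. Section 6 adds $O(K\iota)$ further auditors. An *account* is a pair $j=(q,\gamma)$ of an auditor and a rate $\gamma=2^{-i}$ with $2\le i\le3+\log_2K$. Let $\mathcal J$ be the set of accounts, so that $\log|\mathcal J|=O(\iota)$.

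Let $\Xi$ consist of the $2D$ signed standard basis vectors of $\mathbb R^D$.

---

**Algorithm 1**

Set $\eta=1/(2\sqrt K)$. At the start of each *phase*, set $\mathcal P=[-2,2]^D$, $F=0$, $G=0$, $w=2$, $Z=0$, and $W_j=\Gamma/|\mathcal J|$ for all $j$. Transition data and auditors are never reset. For $k=1,\dots,K$:

1. **Prepare.** Find a solution $(z_k,S_k)$ of (2), and call Realize on $z_k+\frac12S_k\xi$ for each $\xi\in\Xi$. If a call returns a half-space, intersect $\mathcal P$ with it and repeat this step. Otherwise let $(\pi^{k,\xi},e_{k,\xi})$ be the outputs, and let $\pi^k$ be the uniform mixture of the $\pi^{k,\xi}$. Put
$$\tilde S_k=S_k+\zeta I,\qquad\epsilon_k^2=\tfrac12\sum_{\xi\in\Xi}(e_{k,\xi}+\zeta)^2.$$
2. **Bet.** For $j=(q,\gamma)$ put $a_{k,j}=\gamma q_k$. Set $Y_k=\frac1{10\Gamma}\sum_ja_{k,j}W_j$ and $c_k=\eta+Y_k$.
3. **Adjust the step size.** Let $B_k$ be the matrix with $B_k(1,x)=(1,\tilde S_k^{-1}(x-z_k))$ for all $x$. If $B_k^\top B_k\not\preceq G$, call $k$ a *record* and add $B_k^\top B_k$ to $G$. Set
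$$w\leftarrow\max\Big\{1,\ w-\frac{\mathbf 1\{k\text{ is a record}\}}{2N}-\frac{c_k\epsilon_k}{2\bar\epsilon}\Big\}.$$
4. **Play.** Draw $\xi_k$ uniformly from $\Xi$ and execute $\pi^{k,\xi_k}$. Set
$$\hat\ell_k=2D(\eta\tilde f_k+Y_k\tilde g_k)\tilde S_k^{-1}\xi_k,\qquad F\leftarrow F+\alpha\hat\ell_k/w .$$
5. **Inspect.** Toss a coin with heads probability $n/(2K)$. On heads, inspect if the budget allows. If the inspection shows $\langle\theta_g^k,z_k\rangle>b+\sqrt D\zeta$, intersect $\mathcal P$ with $\{x:\langle\theta^k_g,x\rangle\le b+\sqrt D\zeta\}$ and put $\chi_k=1$. In all other cases put $\chi_k=0$.
6. **Settle.** With $\tilde v_k=\tilde g_k-b$, set
$$W_j\leftarrow W_j\Big(1+\frac{a_{k,j}\tilde v_k}{10\Gamma}-a_{k,j}^2\Big),\qquad Z\leftarrow Z+Y_k\tilde v_k+\frac{\chi_k}{400\alpha}.$$
If $Z\ge3\Gamma$, halve $\eta$ and start a new phase.

---

We count real arithmetic operations and feature evaluations. Appendix E gives a polynomial bound on the running time, valid on the event of Lemma 1. If that bound is ever exceeded, the algorithm stops learning and follows an arbitrary policy.

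### 4.2 Main Result of Algorithm 1

**Theorem 1.** *For every inspection budget, including $n=0$, Algorithm 1 runs in time polynomial in $d,H,K,|\mathcal A|$ and $\log(1/\delta)$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)=\widetilde O\big(d^4H^4\sqrt K\big),\qquad \mathrm{Violation}(I)=\widetilde O\big(d^4H^4\sqrt{|I|}\big)\ \text{ for every interval }I\subseteq[K].$$

The regret rate in $K$ is optimal already for two-armed bandits. Theorem 3(a) shows that the rate in $|I|$ is optimal.

**Comparison.** Relative to Yu, Wei and Lee (2026), Theorem 1 replaces two revealed functions by two observed numbers and controls violation at every time scale. The price is a larger power of $d$ and $H$ and a larger polynomial running time.

## 5 Analysis of Algorithm 1

Appendix D defines a good event $\mathcal E_g$ of probability at least $1-\delta$, and Appendix E proves the lemmas below. In Lemmas 2 and 3, sums run from the start of a phase to any episode of that phase.

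The first lemma shows that the bets respect the scale budget of the primal learner.

**Lemma 2.** *On every run, $W_j>0$, $\ \sum_jW_j\le5\Gamma$, $\ \sum_kY_k\tilde v_k\ge-\Gamma$, and $\sum_kc_k^2\le1$.*

The second is the primal guarantee, with a credit for each successful inspection.

**Lemma 3.** *On $\mathcal E_g$, with $\ell_k=\eta\theta_f^k+Y_k\theta_g^k$,*
$$\sum_k\langle\ell_k,z_k-u\rangle+\sum_k\frac{\chi_k}{400\alpha}\le\frac\Gamma2 .$$

Since $u$ is feasible, Lemma 3 gives relation (1) within each phase. Summing over phases yields the regret bound.

**Lemma 4.** *On $\mathcal E_g$, we have $\mathrm{Regret}(K)\le4\Gamma\sqrt K$, there are $O(\iota)$ phases, and $\sum_{k=1}^K\chi_k=O(N\iota)$.*

Each account grows by a factor of at most $5|\mathcal J|$ per phase. Taking logarithms gives the violation bound.

**Lemma 5.** *On $\mathcal E_g$, for every auditor $q$ and every $t\le K$,*
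$$\sum_{k\le t}q_kv_k\le O(\Gamma\iota^2)\Big(\sum_{k\le t}q_k\Big)^{1/2}.$$

The bounds in Theorem 1 follow from Lemma 4 and from Lemma 5 applied to the interval auditors.

## 6 Extension to Hard Constraint Violation

Recall that $\bar K=K/(n+1)$.

**Theorem 2.** *On the event of Theorem 1, for every $\Delta>0$,*
$$\big|\{k:v_k\ge\Delta\}\big|=\widetilde O\big(D^8\Delta^{-2}+D^{17/2}\,\mathcal V\Delta^{-3}\big).\tag{3}$$
*Moreover,*
$$\mathrm{Violation_{Hard}}(K)=\widetilde O\Big(d^4H^4\big(\sqrt K+\min\{\bar K,\bar K^{2/3}\mathcal V^{1/3}\}\big)\Big).$$

The term $\bar K$ comes from Lemma 4. Only $\widetilde O(D)$ inspections succeed, so the center $z_k$ is unsafe in only $\widetilde O(D\bar K)$ episodes. The dependence on $\mathcal V$ comes from auditors that predict which episodes will be unsafe.

**Level auditors.** There is one for each start $t_0\in[K]$ and each level $\Delta=H2^{-i}$ with $0\le i\le\lceil\log_2(HK)\rceil$. It outputs $q_k=0$ for $k<t_0$. It keeps an initially empty set $\mathcal T$ of episodes, with
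$$A=I+\sum_{\tau\in\mathcal T}z_\tau z_\tau^\top,\qquad\hat\theta=A^{-1}\sum_{\tau\in\mathcal T}z_\tau\tilde g_\tau .$$
For $k\ge t_0$, if $\|z_k\|_{A^{-1}}>\Delta/(16\bar\epsilon)$, it outputs $q_k=0$ and adds $k$ to $\mathcal T$ after the episode. Otherwise it outputs
$$q_k=\mathbf 1\big\{\epsilon_k\le\Delta/8\ \text{ and }\ \langle\hat\theta,z_k\rangle-b\ge\Delta/2\big\}.$$

The next theorem shows that these rates cannot be improved. It makes no assumption on regret or running time.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, and consider any algorithm that makes at most $n$ inspections. Each statement below holds on some instance with $d\le4$, $H\le2$, zero losses, and constraints fixed in advance.*

*(a) Given $t\le K$: the constraint is constant, $v_k\ge0$ for all $k$, and $\mathbb E\,\mathrm{Violation}([t])\ge c\sqrt t$.*

*(b) Given $\mathcal V\ge0$: the variation is at most $\mathcal V$, and*
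$$\mathbb E\,\mathrm{Violation_{Hard}}(K)\ge c\Big(\sqrt K+\frac{\min\{\bar K,\bar K^{2/3}\mathcal V^{1/3}\}}{\log^{5/2}K}\Big).$$

*(c) The observed costs are exact, and $\mathbb E\,\mathrm{Violation_{Hard}}(K)\ge c\bar K$.*

Part (c) with $n=0$ shows that bandit feedback alone, without any noise, forces linear hard violation. Both theorems are proved in Appendix F.

## 7 Conclusion

Adversarial linear CMDPs can be learned from bandit feedback in polynomial time, with optimal rates for regret and for violation on every interval. Hard violation does depend on the feedback, and we have determined its rate in terms of the number of inspections and the variation of the constraints. Our bounds are not claimed to be tight in $d$ and $H$. It also remains open whether the hard violation bound can be attained efficiently with Markov policies in place of mixtures.

## A Related Work

**Tabular CMDPs.** Under bandit feedback, Stradi et al. (2025a) bound hard violation for stochastic constraints. Stradi et al. (2025b) allow adversarial constraints and compete with a fraction of the optimal reward. For multi-armed bandits, Stradi et al. (2026) give bounds in terms of the total deviation of the constraints from a fixed reference.

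**Adversarial linear MDPs and linear bandits.** Liu, Wei and Zimmert (2024) obtained $\sqrt K$ regret inefficiently and $K^{3/4}$ regret efficiently. The realize-or-cut scheme with error certificates is due to Liu, Wei and Zhou (2026), building on Ito et al. (2019). Lemma 1 is a version of their procedure, in which a different evaluation step gives a smaller certificate. Sampling along the axes of an ellipsoid comes from Abernethy, Hazan and Rakhlin (2008). Raising the step size at records, in a lifted space, comes from Lee et al. (2020). Inscribed ellipsoids were used for offline cutting-plane methods by Tarasov, Khachiyan and Erlikh (1988).

**Constrained online learning.** Exponential Lyapunov functions appear in Sinha and Vaze (2024) and Yu, Lee and Lee (2026). With noisy values and gradients, Aggarwal (2026) bounds the largest interval violation by $O(\sqrt{K\log K})$, regardless of the interval's length. That paper also uses Chebyshev moment matching for a lower bound, which we adapt to variation budgets and inspections.

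Our accounts draw on testing by betting (Shafer and Vovk, 2019) and on second-order expert algorithms (Cesa-Bianchi, Mansour and Stoltz, 2007; Koolen and van Erven, 2015). Random inspections follow label-efficient prediction (Cesa-Bianchi, Lugosi and Stoltz, 2005). The level auditors select their data as in Zhang et al. (2023).

## B Additional Preliminaries

**Lemma 6.** *Let $(z,S)$ be a solution of (2). For a feasible pair $(z',S')$, let $\Delta$ be its gap plus $\varepsilon_0$, and let $t=\|S^{-1}(z'-z)\|$.*

*(a) We have $\Delta\ge\min\{t,t^2\}/10$.*

*(b) If $\Delta\le1/200$, then $z'+S'\mathbb B\supseteq z+\frac12S\mathbb B$.*

*(c) Let $\mathcal P'\subseteq\mathcal P$, and let $\ell$ satisfy $s=\|S\ell\|\le1/20$. Put $\chi=1$ if $\mathcal P'$ misses a point of $z+\frac12S\mathbb B$, and $\chi=0$ otherwise. Then*
$$\mathrm{val}(\mathcal P',F+\ell)\ge\mathrm{val}(\mathcal P,F)+\langle\ell,z\rangle-5s^2-\varepsilon_0+\chi/400 .$$

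*Proof.* The objective is an affine function of the center minus the log-volume, so we may change coordinates affinely. Assume that the two ellipsoids are $\mathbb B$ and $x+T\mathbb B$, with $T\succ0$ and $\|x\|=t$.

Let $\langle a,y\rangle\le c$ be a constraint of $\mathcal P$. Its slacks at $0$ and $x$ satisfy $\sigma_1\ge\|a\|$, $\sigma_2\ge\|Ta\|$ and $\sigma_1-\sigma_2=\langle a,x\rangle$. The slack $\sigma=(\sigma_1+\sigma_2)/2$ at $x/2$ therefore satisfies
$$\sigma\ge\big\|\tfrac12(I+T)a\big\|,\qquad \sigma^2=\sigma_1\sigma_2+\tfrac14(\sigma_1-\sigma_2)^2\ge a^\top\big(T+\tfrac14xx^\top\big)a .$$
So the ellipsoids centered at $x/2$ with shapes $\frac12(I+T)$ and $(T+\frac14xx^\top)^{1/2}$ are both feasible. Their gaps are nonnegative, while the two original gaps sum to at most $\Delta$. Writing $\tau_i$ for the eigenvalues of $T$, we get
$$\sum_i\log\frac{(1+\tau_i)^2}{4\tau_i}\le\Delta,\qquad\log\Big(1+\tfrac14x^\top T^{-1}x\Big)\le\Delta .\tag{4}$$
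Every summand is nonnegative.

(a) If $\Delta\le1/9<\log(9/8)$, then (4) gives $T\preceq2I$ and hence $t^2\le8(e^\Delta-1)\le9\Delta$. Thus $\Delta\ge\min\{1,t^2\}/9$ in all cases, which settles $t\le1$. For $t>1$, apply this bound to the feasible pair $(1-\frac1t)(z,S)+\frac1t(z',S')$. By convexity, $2\varepsilon_0+\Delta/t\ge1/9$, so $\Delta\ge t/10$.

(b) Here $t\le\sqrt{9/200}<0.22$, and (4) gives $T\succeq0.8I$. Hence $x+T\mathbb B\supseteq\frac12\mathbb B$.

(c) Take any pair feasible for $\mathcal P'$. Its objective for $F+\ell$ is at least $\mathrm{val}(\mathcal P,F)+\Delta-\varepsilon_0+\langle\ell,z\rangle-st$. By (a),
$$st\le\min\{t,t^2\}/20+5s^2\le\Delta/2+5s^2.$$
By (b), $\Delta/2\ge\chi/400$. ∎

## C Parameterization and Proof of Lemma 1

We fix an episode and drop its index. For $V:\mathcal S\to[-1,1]$, put $\mu_hV=\sum_{s'}\mu_h(s')V(s')$ and $\hat\mu_hV=\Lambda_h^{-1}\sum_\tau\phi^\tau_hV(s^\tau_{h+1})$. Note that $\|\mu_hV\|\le\sqrt d$.

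**A finite class.** Let $p\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$ have entries that are multiples of $1/(2d\sqrt K)$ and at most $K+2\beta$ in absolute value. Define
$$Q_{p,A}(s,a)=\mathrm{clip}_{[-1,1]}\big(\langle p,\phi(s,a)\rangle+\|A\phi(s,a)\|\big).$$
Let $V_{p,A}=\max_aQ_{p,A}$, and let $\pi_{p,A}$ be greedy with fixed tie-breaking. The *test functions* are the $V_{p,A}$ and the maps $s\mapsto\langle v,\phi(s,\pi_{p,A}(s))\rangle$, with $v$ in a $\frac12$-net of the unit sphere. The logarithm of their number is $O(d^2(\iota+\log C))$.

We have
$$(\hat\mu_h-\mu_h)V=\Lambda_h^{-1}\Big(\sum_\tau\phi_h^\tau\big(V(s_{h+1}^\tau)-\langle\phi_h^\tau,\mu_hV\rangle\big)-\mu_hV\Big).$$
By Lemma 8 and a union bound, with probability at least $1-\delta/2$,
$$\|(\hat\mu_h-\mu_h)V\|_{\Lambda_h}\le\beta\quad\text{for all episodes, all }h<H\text{ and all test functions }V.\tag{5}$$
Assume (5) from now on.

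**Planning.** Given $r=(r_h)\in\mathbb B$, we run optimistic value iteration (Jin et al., 2020) for the rewards $\langle r_h,\phi\rangle/\sqrt H$. All true values for these rewards lie in $[-1,1]$. Start from $V_{H+1}=0$. Obtain $(p_h,A_h)$ by rounding
$$\big(r_h/\sqrt H+\hat\mu_hV_{h+1},\ \ 2\beta\Lambda_h^{-1/2}\big)$$
toward zero onto the grid. Let $Q_h,V_h,\pi_h$ be the corresponding members of the class.

Rounding changes the unclipped value by at most $\|\phi\|/\sqrt K\le\|\phi\|_{\Lambda_h^{-1}}$. By (5), the unclipped value therefore exceeds $\langle r_h,\phi\rangle/\sqrt H+\mathbb P_hV_{h+1}$ by an amount in $[0,4\beta\|\phi\|_{\Lambda_h^{-1}}]$. Backward induction shows that $Q_h$ dominates the optimal action value and that the lower clip is inactive. Unrolling along $\pi$, the number $R=\sqrt H\,V_1(s_1)$ satisfies
$$\max_{x\in\mathcal X}\langle r,x\rangle\le R\le\langle r,x^\pi\rangle+4\sqrt H\beta\,U(\pi).\tag{6}$$

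**Evaluation.** Write $\psi_h(s)=\phi(s,\pi_h(s))$, and define
$$M_h=\sum_{s'}\psi_{h+1}(s')\mu_h(s')^\top,\qquad\hat M_h=\sum_\tau\psi_{h+1}(s^\tau_{h+1})(\phi_h^\tau)^\top\Lambda_h^{-1}.$$
Then $x^\pi_{h+1}=M_hx_h^\pi$. By (5) and the net, $\|(\hat M_h-M_h)y\|\le2\beta\|y\|_{\Lambda_h^{-1}}$ for all $y$.

If $|\langle\phi,v\rangle|\le1$ everywhere, then $M_h^\top v$ has the same property and has norm at most $\sqrt d$. Hence every product $M_t\cdots M_h$ has operator norm at most $\sqrt d$.

Consider the convex function
$$J(y)=\sum_{h<H}\Big(\|y_{h+1}-\hat M_hy_h\|+2\beta\|y_h\|_{\Lambda_h^{-1}}\Big)$$
on the set where $y_1=\psi_1(s_1)$ and all $\|y_h\|\le1$. Let $\hat x$ minimize it up to $\zeta/\sqrt D$. By Jensen's inequality, $J(x^\pi)\le4\beta U(\pi)$.

The residuals $\hat x_{h+1}-M_h\hat x_h$ have total norm at most $J(\hat x)$. Each block of $\hat x-x^\pi$ is a sum of these residuals multiplied by products of the $M_h$. Therefore $\|\hat x-x^\pi\|\le\sqrt D\,J(\hat x)$. Put $e'=\sqrt D\,J(\hat x)+[R-\langle r,\hat x\rangle]_+$. With (6), we obtain
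$$\|\hat x-x^\pi\|+R-\langle r,\hat x\rangle\le e'\le12\sqrt D\beta\,U(\pi)+2\zeta.\tag{7}$$

**The procedure.** Given $y$, let $T=9DK$ and $r^1=0$. For $i=1,\dots,T$, plan and evaluate with $r^i$ to obtain $\pi^i,R_i,\hat x^i,e'_i$. If $\langle r^i,y\rangle>R_i+\zeta$, return $\{x:\langle r^i,x\rangle\le R_i+\zeta\}$, which is a valid half-space by (6). Otherwise let $r^{i+1}$ be the projection of $r^i+(y-\hat x^i)/(9D\sqrt K)$ onto $\mathbb B$.

Suppose that no half-space is returned. Since $\|y-\hat x^i\|\le3\sqrt D$, this projected gradient ascent has regret at most $3\sqrt{DT}=\zeta T$ over $\mathbb B$ (Zinkevich, 2003). Thus
$$\Big\|y-\frac1T\sum_i\hat x^i\Big\|\le\frac1T\sum_i\langle r^i,y-\hat x^i\rangle+\zeta\le\frac1T\sum_i\big(R_i-\langle r^i,\hat x^i\rangle\big)+2\zeta .$$
Return the uniform mixture of the $\pi^i$ and $e=2\zeta+\frac1T\sum_ie'_i$. The claim follows from (7), because $x^\pi$ and $U(\pi)$ are linear in the mixture weights. Values and policies are evaluated only at observed states, so the running time is polynomial and independent of $|\mathcal S|$. ∎

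## D Good Event

Let $\mathbb E_k$ condition on everything before the draw of $\xi_k$, including $f^k$ and $g^k$. All quantities in steps 1–3 are then fixed, and $\mathbb E_k\tilde v_k=v_k$. Let $G_k,w_k$ be the values of $G,w$ after step 3. Define
$$X_k=B_k^\top\big(0,\ \tilde S_k(\hat\ell_k-\mathbb E_k\hat\ell_k)\big),\qquad\mathcal N=\{k:\langle\theta_g^k,z_k\rangle>b+\sqrt D\zeta\}.$$
The event $\mathcal E_g$ consists of (5) and the following statements. If the algorithm stops learning, all sums stop with it.

- **(G1)** $\sum_k\mathbb E_k\sum_h\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}=O(D\iota)$.
- **(G2)** For every initial segment of a phase, ending at $t$, we have $\|\sum_kX_k\|_{G_t^{-1}}=O(DH\sqrt\iota)$ and $\sum_kY_k(\tilde v_k-v_k)\le O(H\iota)$.
- **(G3)** For every account $j$ and every $t$, we have $\sum_{k\le t}a_{k,j}(v_k-\tilde v_k)\le H\sum_{k\le t}a_{k,j}^2+O(H\iota)$.
- **(G4)** For every level auditor at all times, $\|\sum_{\tau\in\mathcal T}z_\tau(\tilde v_\tau-v_\tau)\|_{A^{-1}}=O(H\sqrt{D\iota})$.
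- **(G5)** $|\mathcal N|\le O(\bar K)\,(\iota+\sum_k\chi_k)$.

None of these statements involves $u$. This is why the comparator may be chosen in hindsight.

**Lemma 7.** *We have $\Pr(\mathcal E_g)\ge1-\delta$. On $\mathcal E_g$, we have $\sum_k\epsilon_k^2\le\bar\epsilon^2$, and for every $\theta\in\sqrt D\,\mathbb B$,*
$$\frac1{2D}\sum_{\xi\in\Xi}\big\langle\theta,\ x^{\pi^{k,\xi}}-z_k-\tfrac12\tilde S_k\xi\big\rangle^2\le\epsilon_k^2,\qquad|\langle\theta,x_k-z_k\rangle|\le\epsilon_k.\tag{8}$$

*Proof.* We apply Lemmas 8 and 9 with $L$ a suitable multiple of $\iota$, and take a union bound over phases, accounts and auditors.

Statement (G1) follows from Lemma 9(a) and the last part of Lemma 8. For (G2), note that $B_k^\top B_k\preceq G_k$, so
$$\|X_k\|_{G_k^{-1}}\le\|\tilde S_k(\hat\ell_k-\mathbb E_k\hat\ell_k)\|\le4DHc_k.$$
Lemma 2 is deterministic and gives $\sum_kY_k^2\le\sum_kc_k^2\le1$. Thus Lemma 9(b,c) gives (G2). Statement (G3) follows from Lemma 9(b) with $\lambda=1/H$, and (G4) from Lemma 8.

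Statement (G5) is trivial if $n\le6L$. Otherwise, by Chernoff's bound, there are at most $n$ heads except with probability $e^{-n/6}\le e^{-L}$. In that case $\chi_k=1$ exactly when the coin shows heads and $k\in\mathcal N$. Lemma 9(a), applied to the indicators of these events, gives $\frac n{2K}|\mathcal N|\le2\sum_k\chi_k+2L$.

The first bound in (8) follows from Lemma 1 and the definition of $\epsilon_k$. The second follows by averaging over $\xi$. Finally, Lemma 1 and the Cauchy–Schwarz inequality give
$$\epsilon_k^2\le288D^2\beta^2H\,\mathbb E_k\sum_h\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}+50D/K.$$
By (G1), the sum over $k$ is $O(C^2D^5\iota^2)\le\bar\epsilon^2$. ∎

## E Deferred Proofs for Section 5 and Theorem 1

### E.1 Proof of Lemma 2

Let $W_{k,j}$ be the balance before episode $k$. Since $a_{k,j}\le1/4$ and $|\tilde v_k|\le H\le\Gamma$, all balances stay positive. Summing the updates in a phase through episode $t$ gives
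$$\sum_jW_{t+1,j}+\sum_{k\le t}\sum_ja_{k,j}^2W_{k,j}=\Gamma+\sum_{k\le t}Y_k\tilde v_k.\tag{9}$$
In particular, $\sum_kY_k\tilde v_k\ge-\Gamma$.

Before each episode of the phase we have $Z<3\Gamma$, so both sides of (9) are then below $4\Gamma$. Hence $Y_k\le1/10$, and both sides are at most $5\Gamma$ after the episode. By the Cauchy–Schwarz inequality,
$$\sum_kY_k^2\le\frac1{100\Gamma^2}\sum_k\Big(\sum_jW_{k,j}\Big)\Big(\sum_ja_{k,j}^2W_{k,j}\Big)\le\frac{4\Gamma\cdot5\Gamma}{100\Gamma^2}=\frac15 .$$
Therefore $\sum_kc_k^2\le2K\eta^2+2/5\le1$. ∎

### E.2 Proof of Lemma 3

**Step sizes.** Since $z_k+S_k\mathbb B\subseteq[-2,2]^D$, every row of $S_k$ has norm at most 2. It follows that $\|B_k\|=O(\sqrt{DK})$ and $\|B_k^{-1}\|=O(\sqrt D)$. Each record after the first at least doubles $\det G$, so a phase has $O(D\iota)\le N$ records. Also, $\sum_kc_k\epsilon_k\le\bar\epsilon$ by Lemmas 2 and 7. Thus the truncation at 1 in step 3 is never active, and $w_k\in[1,2]$.

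**Potential.** Every cut preserves $u+\zeta\mathbb B$, so the pair $(u,\zeta I)$ is always feasible. Let $\Psi_k\ge0$ be its gap after step 1 of episode $k$. For the last episode $t$ of the sum, let $\Psi_{t+1}$ be its gap after step 5.

In the first episode of the phase, $F=0$, and Hadamard's inequality gives $\Psi_k\le D\log(2/\zeta)$. Put $\rho_k=\|\tilde S_k^{-1}(u-z_k)\|\le\|S_k^{-1}(u-z_k)\|$. Lemma 6(a) gives
$$1+\rho_k\le10\Psi_k+2.\tag{10}$$

The increment of $F$ satisfies $s_k:=\|S_k\alpha\hat\ell_k/w_k\|\le2\alpha DHc_k\le c_k/20$. An inspection cut removes $z_k$, and later cuts only raise the value of (2). Lemma 6(c) therefore gives
$$\frac\alpha{w_k}\langle\hat\ell_k,z_k-u\rangle+\frac{\chi_k}{400}\le\Psi_k-\Psi_{k+1}+5s_k^2+\varepsilon_0 .$$
Multiply by $w_k$ and sum. With $w=2$ before the first episode, summation by parts gives
$$\sum_kw_k(\Psi_k-\Psi_{k+1})\le2D\log(2/\zeta)-\sum_k(w_{k-1}-w_k)\Psi_k .$$
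Inserting (10) and the definition of $w_k$, we obtain
$$\alpha\sum_k\langle\hat\ell_k,z_k-u\rangle+\sum_k\frac{\chi_k}{400}\le2D\log\frac2\zeta+1-\frac1{20N}\sum_{k\text{ record}}(1+\rho_k)-\frac1{20\bar\epsilon}\sum_kc_k\epsilon_k\rho_k.\tag{11}$$
The two negative terms will absorb the estimation error.

**Bias.** Given $\xi_k=\xi$, the mean of $\eta\tilde f_k+Y_k\tilde g_k$ is $\langle\ell_k,z_k+\frac12\tilde S_k\xi\rangle+r(\xi)$, where $\mathbb E_k\,r(\xi_k)^2\le c_k^2\epsilon_k^2$ by (8). The vector $\xi_k$ has mean zero and covariance $I/D$. Hence
$$\mathbb E_k\hat\ell_k=\ell_k+2D\tilde S_k^{-1}\mathbb E_k[r(\xi_k)\xi_k],\qquad\|\mathbb E_k[r(\xi_k)\xi_k]\|\le c_k\epsilon_k/\sqrt D.$$
This gives $|\langle\ell_k-\mathbb E_k\hat\ell_k,z_k-u\rangle|\le2\sqrt D\,c_k\epsilon_k\rho_k$. Since $2\alpha\sqrt D\le1/(20\bar\epsilon)$, the last term of (11) absorbs $\alpha$ times the total bias.

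**Fluctuation.** By the definition of $X_k$ and (G2),
$$\sum_k\langle\mathbb E_k\hat\ell_k-\hat\ell_k,z_k-u\rangle=\Big\langle\sum_kX_k,(1,u)\Big\rangle\le O(DH\sqrt\iota)\,\|(1,u)\|_{G_t}.$$
Moreover,
$$\|(1,u)\|_{G_t}=\Big(\sum_{k\text{ record}}(1+\rho_k^2)\Big)^{1/2}\le\sum_{k\text{ record}}(1+\rho_k).$$
Since $\alpha\cdot O(DH\sqrt\iota)\le1/(20N)$, the record term of (11) absorbs $\alpha$ times the fluctuation.

We conclude that $\alpha\sum_k\langle\ell_k,z_k-u\rangle+\sum_k\chi_k/400\le2D\log(2/\zeta)+1\le N/2$. Dividing by $\alpha$ proves the lemma. ∎

### E.3 Proof of Lemma 4

Since $\langle\theta_g^k,u\rangle\le b$ and $Y_k\ge0$, inequality (8) gives
$$\eta\langle\theta_f^k,x_k-u\rangle+Y_kv_k\le\langle\ell_k,x_k-u\rangle\le\langle\ell_k,z_k-u\rangle+c_k\epsilon_k .$$
Let $R_i$ be the regret in phase $i$, where $\eta=\eta_i=2^{-i}/\sqrt K$. Summing over the phase and using Lemma 3 and (G2), we get
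$$\eta_iR_i+Z\le\Gamma/2+\bar\epsilon+O(H\iota)\le\Gamma .$$

Let $J$ be the number of phases. Each phase $i<J$ ends with $Z\ge3\Gamma$, so $R_i\le-2\Gamma/\eta_i$. In the last phase, $Z\ge-\Gamma$ by Lemma 2, so $R_J\le2\Gamma/\eta_J$. Therefore
$$\mathrm{Regret}(K)\le2\Gamma\sqrt K\Big(2^J-\sum_{i=1}^{J-1}2^i\Big)=4\Gamma\sqrt K .$$
Since $R_i\ge-HK$, every $i<J$ satisfies $2^i\le\sqrt K$. Thus $J=O(\iota)$.

Before the last episode of a phase, $\sum_k\chi_k/(400\alpha)\le Z+\Gamma<4\Gamma$. Each phase therefore has at most $1600N+1$ episodes with $\chi_k=1$. ∎

### E.4 Proof of Lemma 5

Let $M=\sum_{k\le t}q_k$. We may assume $M\ge1$. Choose the account of $q$ whose rate satisfies $1/(8\sqrt M)\le\gamma\le1/(4\sqrt M)$, and write $a_k=\gamma q_k$.

The relative change of its balance is $y=a_k\tilde v_k/(10\Gamma)-a_k^2$, and $|y|\le a_k/2$. Hence $\log(1+y)\ge y-y^2\ge a_k\tilde v_k/(10\Gamma)-2a_k^2$. In each phase the balance starts at $\Gamma/|\mathcal J|$ and never exceeds $5\Gamma$. Summing over the $O(\iota)$ phases gives
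$$\sum_{k\le t}a_k\tilde v_k\le20\Gamma\sum_{k\le t}a_k^2+O(\Gamma\iota^2).$$
Now $\sum_{k\le t}a_k^2\le1/16$, so (G3) yields $\sum_{k\le t}a_kv_k\le O(\Gamma\iota^2)$. Divide by $\gamma$. ∎

### E.5 Proof of Theorem 1

The regret and violation bounds follow from Lemmas 4, 5 and 7, since $\Gamma=C^4D^4\iota^3$.

For the running time, assume only (5). Then $u+\zeta\mathbb B\subseteq\mathcal P\subseteq[-2,2]^D$ at all times. Also $\|F\|\le2\alpha DH\zeta^{-1}\sum_kc_k\le K$. So the value of (2) stays in an interval of length $O(\sqrt DK+D\iota)$.

By Lemma 6(b), each cut in step 1 raises this value by at least $1/200-\varepsilon_0\ge1/400$. There are therefore polynomially many cuts. Program (2) is convex, has polynomially many explicit constraints, and its feasible set contains a ball of radius $\Omega(\zeta)$ around $(u,\zeta I/2)$. The ellipsoid method solves it to accuracy $\varepsilon_0$ in polynomial time (Grötschel, Lovász and Schrijver, 1988). All other steps are polynomial. ∎

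## F Deferred Proofs for Section 6

### F.1 Proof of Theorem 2

**The count (3).** The bound is trivial for $\Delta>H$ and for $\Delta\le1/K$. Otherwise we may round $\Delta$ down to an auditor level.

Put $\omega=\Delta/(16\bar\epsilon)\le1$ and $\nu=\Delta/(16\sqrt N)$. Split $[K]$ greedily into at most $1+\mathcal V/\nu$ intervals, each with internal variation at most $\nu$. Fix one interval, let $t_0$ be its first episode, and consider the level auditor $(t_0,\Delta)$ on it.

Each addition to $\mathcal T$ multiplies $\det A$ by at least $1+\omega^2\ge2^{\omega^2}$. Since $\det A\le(1+4K)^D\le 2^N$, we have $|\mathcal T|\le N/\omega^2$.

Let $\theta=\theta_g^{t_0}$ and $r_k=\langle\theta_g^k,x_k\rangle-\langle\theta,z_k\rangle$. By (8), $|r_k|\le\nu+\epsilon_k$. The observations satisfy $\tilde g_k=\langle\theta,z_k\rangle+r_k+(\tilde v_k-v_k)$. With (G4), the ridge error is
$$\|\hat\theta-\theta\|_A\le\sqrt D+O(H\sqrt{D\iota})+\Big(\sum_{\tau\in\mathcal T}r_\tau^2\Big)^{1/2}\le2\bar\epsilon+\frac{\nu\sqrt N}\omega .$$
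Call episode $k$ *ordinary* if it is not added to $\mathcal T$ and $\epsilon_k\le\Delta/8$. For such an episode,
$$\big|\langle\hat\theta,z_k\rangle-b-v_k\big|\le2\bar\epsilon\omega+\nu\sqrt N+\nu+\epsilon_k\le3\Delta/8 .$$
Hence every ordinary episode with $v_k\ge\Delta$ is flagged, and every flagged episode has $v_k\ge\Delta/8$.

If $M$ episodes of the interval are flagged, Lemma 5 gives $M\Delta/8\le O(\Gamma\iota^2\sqrt M)$. Thus $M=\widetilde O(D^8/\Delta^2)$. At most $N/\omega^2+64\bar\epsilon^2/\Delta^2=\widetilde O(D^6/\Delta^2)$ episodes of the interval are not ordinary. Multiplying by the number of intervals proves (3).

**Hard violation.** For $k\notin\mathcal N$, inequality (8) gives $v_k\le\sqrt D\zeta+\epsilon_k\le2\epsilon_k$. These episodes contribute at most $2\bar\epsilon\sqrt K$.

By (G5) and Lemma 4, $|\mathcal N|=\widetilde O(D\bar K)$. The episodes in $\mathcal N$ therefore contribute at most $H|\mathcal N|=\widetilde O(D^2\bar K)$. Integrating (3) also shows that, for every $\Delta_0>0$, they contribute at most
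$$|\mathcal N|\Delta_0+\widetilde O\big(D^8/\Delta_0+D^{17/2}\mathcal V/\Delta_0^2\big).$$
If $\mathcal N\ne\emptyset$, take $\Delta_0=D^4|\mathcal N|^{-1/2}+(D^{17/2}\mathcal V/|\mathcal N|)^{1/3}$. Using also $|\mathcal N|\le K$, this bound becomes $\widetilde O(D^4\sqrt K+D^{7/2}\bar K^{2/3}\mathcal V^{1/3})$. Taking the smaller of the two bounds finishes the proof. ∎

### F.2 Proof of Theorem 3

All instances use standard basis vectors as features and have $b=1/2$. Each construction has two worlds $i\in\{1,2\}$. When the constraints are random, they are drawn before play, so averaging yields a fixed sequence with the stated bound.

**Part (a).** Let $H=2$ and $\varepsilon=1/(8\sqrt t)$. In world $i$, action $a\in\{1,2\}$ at $s_1$ leads to a state of cost 1 with probability $\frac12+\varepsilon\mathbf 1\{a=i\}$. Otherwise it leads to a state of cost 0. There are no other costs, and four features suffice.

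The constraint is the same in both worlds, so inspections reveal nothing. We have $v_k=\varepsilon\pi^k(i)$, where $\pi^k(i)$ is the probability of action $i$ at $s_1$. The laws of the first $t$ episodes have KL divergence at most $4t\varepsilon^2=1/16$, and hence total variation distance at most $1/4$. The two expected violations on $[t]$ therefore sum to at least $\frac34\varepsilon t$.

**Part (b).** Part (a) gives the $\sqrt K$ term, so assume $\mathcal V>0$. Put $\mathcal V'=\min\{\mathcal V,\bar K\}$ and $m=\lceil(\bar K/\mathcal V')^{2/3}\rceil$. The minimum in the statement equals $\bar K^{2/3}\mathcal V'^{1/3}$. If $m>\bar K/2$, this is at most $2\sqrt K$ and we are done. Assume $m\le\bar K/2$, and set
$$L=\lceil\log_2(32K)\rceil,\qquad\kappa=\frac1{4L^2},\qquad\Delta=\frac1{16\sqrt{mL}},\qquad p=\frac1{8(n+1)} .$$

*Two laws with matching moments.* Let $t_j=(\cos(j\pi/L)-1)/2$ for $0\le j\le L$, and let $\lambda_j$ be the value at $\kappa$ of the $j$th Lagrange basis polynomial for these nodes. The sign of $\lambda_j$ is $(-1)^j$. With $T_L$ the Chebyshev polynomial, this gives
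$$\sum_j|\lambda_j|=T_L(1+2\kappa)\le T_L(\cosh(1/L))=\cosh1<2 .$$
The signed measure $\sigma=\delta_\kappa-\sum_j\lambda_j\delta_{t_j}$ annihilates polynomials of degree at most $L$. Its positive and negative parts have a common mass $c_0<3/2$. Define
$$P_\pm=\tfrac13\sigma^\pm+(1-\tfrac{c_0}3)\delta_0 .$$
These probability laws share their first $L$ moments. The law $P_-$ is supported on $[-1,0]$ and has mass at least $1/2$ at $0$. The law $P_+$ is supported on $[-1,1]$ and has mass $1/3$ at $\kappa$.

*The instances.* Let $H=1$, with two actions. Form $\lfloor K/m\rfloor$ blocks of $m$ episodes. Each block is independently *active* with probability $p$. In an active block of world $i$, independently draw $y_i\sim P_+$ and $y_{3-i}\sim P_-$. In inactive blocks and leftover episodes, put $y=0$.

The cost of action $a$ is $\frac12+\Delta y_a$, and observations are Bernoulli with this mean. Action $3-i$ is always feasible. Draw the observations for both actions in all episodes in advance, and record them as a table $\omega$ of signs.

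*The table reveals little.* Consider one action in an active block. Relative to fair signs, its entries have density $\mathbb E\prod_k(1+2\Delta y\,\omega_k)$. Expand this product in the orthonormal basis of monomials. The densities under $P_+$ and $P_-$ then have squared $L_2$ distance at most $4\sum_{j>L}(4m\Delta^2)^j\le64^{-L}$. So the laws of $\omega$ in the two worlds are within total variation distance $2K8^{-L}\le1/8$.

Let $\mathcal G$ be the event that, for every block and action, the signs have absolute sum at most $2m\Delta+\sqrt{2mL}$. By Hoeffding's inequality, $\mathcal G$ has probability at least $1-4Ke^{-L}\ge7/8$ in each world.

On $\mathcal G$, the log-likelihood of any value $y$ in any block, relative to fair signs, has absolute value at most $2(8m\Delta^2+2\Delta\sqrt{2mL})<\log2$. Given $\omega\in\mathcal G$, the blocks are therefore independent, and each has a posterior law within a factor 4 of its prior.

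*Inspections rarely help.* Fix the internal randomness of the algorithm. Consider the fictitious run on $\omega$ in which every inspection returns $(\frac12,\frac12)$. It inspects a set $T(\omega)$ of at most $n$ blocks. If all of them are inactive, the real run equals the fictitious one.

Fix $\omega\in\mathcal G$ and a block outside $T(\omega)$. With conditional probability at least $p/24$, this block is active with $y_i=\kappa$ and $y_{3-i}=0$. Independently, with probability at least $1-4np-\frac14\ge\frac14$, both of the following hold:

- all blocks in $T(\omega)$ are inactive;
- at most $16pK/m$ other blocks are active.

Here we used a union bound and Markov's inequality. On these events the variation is at most
$$2\Delta(1+2\bar K/m)\le\bar K/m^{3/2}\le\mathcal V,$$
and each episode of the block has $v_k=\Delta\kappa\,\pi^k(i)$, with $\pi^k$ taken from the fictitious run. Consequently,
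$$\mathbb E_i\big[\mathrm{Violation_{Hard}}(K)\,\mathbf 1\{\text{variation}\le\mathcal V\}\ \big|\ \omega\big]\ge\frac{p\Delta\kappa}{96}\sum_k\pi^k(i),$$
where the sum runs over episodes in blocks outside $T(\omega)$.

There are at least $K-(n+1)m\ge K/2$ such episodes, and $\pi^k(1)+\pi^k(2)=1$. The minimum of the two laws of $\omega$ gives $\mathcal G$ mass at least $3/4$. The two unconditional expectations thus sum to
$$\Omega(p\Delta\kappa K)=\Omega\big(\bar K^{2/3}\mathcal V'^{1/3}/L^{5/2}\big).$$
Some sequence with variation at most $\mathcal V$ attains half of this sum. Taking the worse of this instance and that of part (a) proves (b).

**Part (c).** Let $H=1$, with four actions in two pairs, and let $p=1/(4(n+1))$. In a *null world*, each pair receives the costs $(\sigma,1-\sigma)$ in each episode, with a fresh fair bit $\sigma$ for each pair. In world $i$, each episode is independently *marked* with probability $p$, and in marked episodes pair $i$ receives $(\sigma,\sigma)$ instead. The uniform policy on the other pair is always feasible.

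The observed cost is a fresh fair bit whether or not the episode is marked. So world $i$ can be coupled with the null world, with marks independent of the null run, until a marked episode is inspected. This happens with probability at most $np\le1/4$. Hence
$$\mathbb E_1\pi^k(\text{pair }1)+\mathbb E_2\pi^k(\text{pair }2)\ge1/2.$$
Given the past, with probability at least $p/4$ episode $k$ is marked, pair $i$ has costs $(1,1)$, and the other pair contributes nonnegatively to $v_k$. In that case $v_k\ge\pi^k(\text{pair }i)/2$. The two expected hard violations therefore sum to at least $pK/16=\bar K/64$. ∎

## G Auxiliary Lemmas

**Lemma 8** (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1 and Lemma 11). *Let $y_k\in\mathbb R^p$ be predictable, let $\nu_k$ be conditionally centered and $\sigma$-sub-Gaussian, and put $A_t=I+\sum_{k\le t}y_ky_k^\top$. With probability at least $1-e^{-L}$, for all $t$,*
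$$\Big\|\sum_{k\le t}y_k\nu_k\Big\|^2_{A_t^{-1}}\le\sigma^2(2L+\log\det A_t).$$
*If all $\|y_k\|\le1$, then $\sum_{k\le t}\|y_k\|^2_{A_{k-1}^{-1}}\le2p\log(1+t)$ on every run.*

**Lemma 9.** *Let $L\ge1$. Each statement holds for all $t$ simultaneously with probability at least $1-e^{-L}$.*

*(a) If $X_k\in[0,1]$ is adapted, then $\sum_{k\le t}\mathbb E_kX_k\le2\sum_{k\le t}X_k+2L$.*

*(b) Let $X_k$ be martingale differences with $|X_k|\le a_k$ for predictable $a_k$, and fix $\lambda>0$. Then $\sum_{k\le t}X_k\le\frac\lambda2\sum_{k\le t}a_k^2+L/\lambda$.*

*(c) Let $X_k$ be vector martingale differences, and let $0\prec G_1\preceq G_2\preceq\cdots$ be predictable. Suppose that $\|X_k\|_{G_k^{-1}}\le a_k$ for predictable $a_k$, and that $\sum_ka_k^2\le a^2$ for a constant $a$. Then $\|\sum_{k\le t}X_k\|_{G_t^{-1}}\le4a\sqrt L$.*

*Proof.* Parts (a) and (b) are Ville's inequality for the supermartingales $\exp\sum_k(\frac12\mathbb E_kX_k-X_k)$ and $\exp\sum_k(\lambda X_k-\frac12\lambda^2a_k^2)$.

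For (c), let $M_t=\sum_{k\le t}X_k$ and $r=4a\sqrt L$. Stop at the first time that $\|M_t\|_{G_t^{-1}}>r$. Since the matrices $G_k^{-1}$ decrease,
$$\|M_t\|^2_{G_t^{-1}}\le a^2+\sum_{k\le t}2M_{k-1}^\top G_k^{-1}X_k .$$
Up to and including the stopping time, the summands are martingale differences bounded by $2ra_k$. By (b) with $\lambda=\sqrt{2L}/(2ra)$, the right side is at most $a^2+2ra\sqrt{2L}<r^2$ with probability at least $1-e^{-L}$. On that event the stopping time is never reached. ∎
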